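\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\br{\mathbf{r}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\mR{\mathbb{R}}
\def\ox{\otimes}
\def\Ups{\Upsilon}
\def\diag{\mathop{\rm diag}}
\def\blockdiag{\mathop{\rm blockdiag}}

\title{\LARGE \bf A Short Proof of the Quadratic-Exponential Functional Formula for Truncated Quantum Karhunen-Loeve Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the determinant formula of Vladimirov, Petersen and James for the quadratic-exponential functional of a truncated quantum Karhunen-Loeve expansion. As in their theorem, the functional involves finitely many position-momentum pairs in the vacuum state and a quadratic form with a positive definite matrix. Adding equally many unused coefficients of the expansion, with reversed momenta, cancels all commutators and produces a classical Gaussian vector. A binomial series with nonnegative terms then identifies the functional, up to an explicit factor, with an exponential moment of this vector. The argument needs no factorization of operator exponentials, operator differential equation, analytic continuation or phase-space calculus. It also gives the exact condition for the functional to be finite and shows that the formula holds whenever it is.
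\end{abstract}

\section{INTRODUCTION}

Risk-sensitive quantum control \cite{J04} judges a system by the exponential of an accumulated cost. For an open quantum harmonic oscillator (OQHO), one such criterion is the quadratic-exponential functional (QEF), the mean exponential of the time integral of a quadratic form in the system variables. Since these variables do not commute, the classical formula for Gaussian exponential moments cannot be applied to them directly.

Vladimirov, Petersen and James \cite{QKL} approached this problem through a quantum Karhunen-Loeve (QKL) expansion, whose coefficients are independent position-momentum pairs in the vacuum state. Their first three theorems set up the expansions by direct calculation. Their concluding result \cite[Theorem 4]{QKL}, which we take as the main theorem, evaluates the QEF of the first $N$ terms as a determinant of order $3N$, under a positive definiteness assumption and a smallness condition.

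That theorem is deduced from \cite{Rand}. There, a Lie-algebraic correspondence with complex symplectic matrices splits each one-mode exponential into three noncommuting unbounded factors. Their product is averaged by means of a factorization of Weyl operators, parameter randomization, analytic continuation and a complex Gaussian integral. The later papers \cite{Gir,Proc} replace the three factors with a Gaussian average of exponentials of linear forms. This identity between unbounded operators is obtained from the Baker-Campbell-Hausdorff formula and an operator differential equation \cite[Appendix A]{Proc}.

Closely related formulas are known for photon number generating functions of Gaussian states. In \cite{PS,CQ}, they come from traces against thermal states, which correspond to exponents of the opposite sign. Nearest to our argument are the calculations in \cite[Sections 2, 3]{AKG}, for the total photon number, and \cite[Appendix A.2]{SN}, for one mode. Both start from the Gaussian form of the Husimi function. They combine it with the optical equivalence theorem and with a number-state expansion of coherent states, respectively.

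The present paper proves \cite[Theorem 4]{QKL} from one moment identity, the binomial series, a real Gaussian integral and a calculation with a $(3\times 3)$-matrix. The only operator identities to be checked are polynomial, and the only interchange of limits is an instance of monotone convergence. The two underlying ideas are not ours. Making conjugate variables commute by adding an auxiliary vacuum mode is the principle of heterodyne detection \cite{AK,YS}. The binomial series amounts to the antinormal ordering formula of \cite{CG}; see also \cite{SBN}. Our contribution is to combine them so that the Husimi function and coherent states are not needed, and to match the result with the determinant in \cite{QKL}.

Section~\ref{sec:set} describes the truncated QEF. Section~\ref{sec:class} turns it into a classical moment. Section~\ref{sec:det} derives the determinant formula, and Section~\ref{sec:conc} sums up. The Appendix verifies the other three theorems of \cite{QKL} and is not used in the main proof.

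\section{TRUNCATED QUADRATIC-EXPONENTIAL FUNCTIONALS}
\label{sec:set}

Let $\zeta_k:=[\xi_k,\eta_k]^\rT$, $k=0,1,2,\ldots$, be pairs of self-adjoint operators which satisfy, in the Weyl form, the canonical commutation relations (CCRs)
\begin{equation}
\label{CCR}
 [\zeta_j,\zeta_k^\rT]=2i\delta_{jk}\bJ,
 \qquad
 \bJ:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}
They are independent and Gaussian, with zero mean and covariance matrix $I_2+i\bJ$. That is, the quantum expectation $\bE$ satisfies
\begin{equation}
\label{QCF}
 \bE\re^{i\sum_k u_k^\rT\zeta_k}=\re^{-\frac12\sum_k|u_k|^2}
\end{equation}
for any finite family of vectors $u_k\in\mR^2$. The QKL expansion of a stable OQHO in its invariant state, with vacuum inputs, has the form
\begin{equation}
\label{X}
 X(t)=\sum_{k=0}^{+\infty}R_k(t)\zeta_k,
 \qquad 0\leqslant t\leqslant T,
\end{equation}
with real $(n\times2)$-matrices $R_k(t)$ specified in the Appendix. Keeping $N$ terms of (\ref{X}) in the cost $\int_0^TX^\rT\Pi X\rd t$, where $\Pi\succcurlyeq0$ is a real symmetric matrix, gives the truncated QEF
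\begin{equation}
\label{Xi}
 \Xi_N:=\bE\re^{Q_N},
 \qquad
 Q_N:=\Ups_N^\rT H_N\Ups_N.
\end{equation}
Here, $\Ups_N:=[\zeta_0^\rT,\ldots,\zeta_{N-1}^\rT]^\rT$, and $H_N$ consists of the blocks $\int_0^TR_j^\rT\Pi R_k\rd t$ with $0\leqslant j,k<N$.

As in \cite[Theorem 4]{QKL}, the real symmetric matrix $H_N$ is assumed to be positive definite. Nothing else about it will be used. The data of that theorem come from Williamson's normal form \cite{W}: for any such matrix, there are $U_N\in\mR^{2N\times2N}$ and $\sigma_1,\ldots,\sigma_N>0$ such that
\begin{equation}
\label{Will}
 U_NJ_NU_N^\rT=J_N,
 \qquad
 U_N^\rT H_NU_N=S_N\ox I_2,
\end{equation}
where $J_N:=I_N\ox\bJ$ and $S_N:=\diag(\sigma_1,\ldots,\sigma_N)$. We fix any such $U_N$ and put
\begin{equation}
\label{PD}
 P:=(U_N^\rT U_N)^{-1},
 \qquad
 D:=2S_N\ox I_2.
\end{equation}
By (\ref{CCR}) and (\ref{Will}), the vector
$$
 Z:=[x_1,y_1,\ldots,x_N,y_N]^\rT:=U_N^{-1}\Ups_N
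$$
satisfies
\begin{equation}
\label{Z}
 [Z,Z^\rT]=2iJ_N,
 \qquad
 Q_N=\sum_{k=1}^N\sigma_k(x_k^2+y_k^2).
\end{equation}

These expressions have their standard meaning \cite[Chapters 1, 4]{F}. Only $\zeta_0,\ldots,\zeta_{2N-1}$ will occur in the proof, and they can be realised on $L^2(\mR^{2N})$, with the state vector $\psi$, as
\begin{equation}
\label{Schr}
 \xi_k=\sqrt2\,q_k,\quad
 \eta_k=-i\sqrt2\,\partial_{q_k},\quad
 \psi(q)=\pi^{-N/2}\re^{-|q|^2/2}.
\end{equation}
Polynomial identities are understood on the Schwartz space, which contains $\psi$ and is preserved by these operators. Real linear combinations of $\xi_k,\eta_k$ with vanishing commutators have commuting spectral measures. So do the oscillator Hamiltonians $x_k^2+y_k^2$ of the different canonical pairs in (\ref{Z}). Each of these commuting families therefore has a classical joint distribution in the state $\psi$. The expectation of a nonnegative function of the family, such as $\re^{Q_N}$, is its integral over this distribution and may be infinite.

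\section{CLASSICAL REPRESENTATION OF THE FUNCTIONAL}
\label{sec:class}

The coefficients $\zeta_N,\ldots,\zeta_{2N-1}$ do not enter $Q_N$. We reverse their momenta and add them to $Z$:
\begin{equation}
\label{v}
 v:=Z+[\xi_N,-\eta_N,\ldots,\xi_{2N-1},-\eta_{2N-1}]^\rT.
\end{equation}
The reversal changes the sign of the CCRs, whence $[v,v^\rT]=2iJ_N-2iJ_N=0$. Moreover, (\ref{QCF}) gives
$$
 \bE\re^{iu^\rT v}=\re^{-\frac12u^\rT(P+I_{2N})u},
 \qquad u\in\mR^{2N}.
$$
Thus, $v$ is a classical Gaussian vector with zero mean and covariance matrix $P+I_{2N}$.

\begin{thm}
\label{th:class}
Suppose $H_N\succ0$. Then the truncated QEF (\ref{Xi}), in the state (\ref{QCF}), is related to the vector (\ref{v}) by
\begin{equation}
\label{class}
 \Xi_N=\frac{\bE\re^{\frac12v^\rT Lv}}{\sqrt{\det\re^{D}}},
 \qquad
 L:=\tfrac12(I_{2N}-\re^{-2D}),
\end{equation}
where both sides may equal $+\infty$.\hfill$\square$
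\end{thm}

\begin{proof}
For $k=1,\ldots,N$, let
$$
 c_k:=\tfrac12(x_k+iy_k),
 \qquad
 d_k:=\tfrac12(\xi_{N+k-1}+i\eta_{N+k-1}),
$$
and $\nu_k:=c_kc_k^\dagger\geqslant0$. By (\ref{Z}),
\begin{equation}
\label{nu}
 [c_k,c_k^\dagger]=1,
 \qquad
 Q_N=\sum_{k=1}^N\sigma_k(4\nu_k-2).
\end{equation}
The first equality implies $c_k\nu_k=(\nu_k+1)c_k$, and induction on $\ell$ yields
\begin{equation}
\label{rise}
 c_k^\ell(c_k^\dagger)^\ell=\nu_k(\nu_k+1)\cdots(\nu_k+\ell-1)=:(\nu_k)_\ell.
\end{equation}
The classical complex variables $z_k:=\frac12(v_{2k-1}+iv_{2k})$ satisfy $z_k^\dagger=c_k^\dagger+d_k$. Each $d_k$ commutes with every $c_j^\dagger$ and annihilates $\psi$ by (\ref{Schr}). Hence, for all integers $\ell_1,\ldots,\ell_N\geqslant0$,
\begin{align}
\nonumber
 \bE\prod_k|z_k|^{2\ell_k}
 &=\Big\|\prod_k(c_k^\dagger+d_k)^{\ell_k}\psi\Big\|^2\\
\label{mom}
 &=\Big\|\prod_k(c_k^\dagger)^{\ell_k}\psi\Big\|^2
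 =\bE\prod_k(\nu_k)_{\ell_k},
\end{align}
where the last step uses (\ref{rise}) and the commutativity of different pairs.

Multiply (\ref{mom}) by $\prod_k\tau_k^{\ell_k}/\ell_k!$, with $\tau_k:=1-\re^{-4\sigma_k}\in(0,1)$, and sum over $\ell_1,\ldots,\ell_N$. All integrands are nonnegative. Therefore, monotone convergence and the binomial series $\sum_{\ell\geqslant0}(\nu)_\ell\tau^\ell/\ell!=(1-\tau)^{-\nu}$ give
$$
 \bE\re^{\sum_k\tau_k|z_k|^2}
 =\bE\prod_k(1-\tau_k)^{-\nu_k}
 =\bE\re^{4\sum_k\sigma_k\nu_k}.
$$
The exponent on the left is $\frac12v^\rT Lv$. By (\ref{nu}), the right-hand side is $\re^{2\sum_k\sigma_k}\Xi_N=\sqrt{\det\re^D}\,\Xi_N$.
\end{proof}

The law of $(z_1,\ldots,z_N)$ is known in quantum optics as the Husimi distribution, so that (\ref{class}) is a weighted multimode form of the identity used in \cite{AKG,SN}. The proof does not rely on this identification.

\section{DETERMINANT FORMULA}
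\label{sec:det}

The formula in \cite{QKL} is written in terms of the numbers
\begin{equation}
\label{ab}
 a_k:=\tfrac12\tanh(2\sigma_k),
 \qquad
 b_k:=\tfrac12\sinh(4\sigma_k),
\end{equation}
the quantum covariance matrix $C_N:=P+iJ_N$ of $Z$, and
\begin{gather*}
 \Phi_N:=I_N\ox\phi,
 \qquad
 \phi:=\begin{bmatrix}1&0\\0&1\\1&0\end{bmatrix},\\
 \Psi_N:=\blockdiag_{1\leqslant k\leqslant N}\big(\diag(a_k,b_k,a_k)\big).
\end{gather*}
For a square matrix $M$, we write $\br(M)$ for its spectral radius and $M^\diamond$ for the symmetric matrix which agrees with $M$ on and above the diagonal. The last assertion of the next theorem is \cite[Theorem 4]{QKL}.

\begin{thm}
\label{th:main}
Suppose $H_N\succ0$. Then the truncated QEF (\ref{Xi}), in the state (\ref{QCF}), is finite if and only if the matrices (\ref{PD}) satisfy
\begin{equation}
\label{sharp}
 P\prec\coth D,
\end{equation}
and in this case
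\begin{align}
\label{det2}
 \Xi_N&=\frac1{\sqrt{\det(\cosh D-P\sinh D)}}\\
\label{det3}
 &=\frac1{\sqrt{\det(I_{3N}-(\Phi_NC_N\Phi_N^\rT)^\diamond\Psi_N)}}.
\end{align}
In particular, (\ref{det3}) holds whenever
\begin{equation}
\label{small}
 \br(P\Delta)<1,
 \qquad
 \Delta:=\blockdiag_{1\leqslant k\leqslant N}\big(\diag(2a_k,b_k)\big).
\end{equation}
\hfill$\square$
\end{thm}

\begin{proof}
Integration against the Gaussian density of $v$ shows that $\bE\re^{\frac12v^\rT Lv}$ is finite exactly when $P+I_{2N}\prec L^{-1}$, and then equals $\det(I_{2N}-(P+I_{2N})L)^{-1/2}$. Since $L=\re^{-D}\sinh D$, we have $L^{-1}=I_{2N}+\coth D$ and
$$
 (I_{2N}-(P+I_{2N})L)\re^D=\cosh D-P\sinh D.
$$
Theorem~\ref{th:class} now gives the criterion (\ref{sharp}) and the formula (\ref{det2}).

The rest is matrix algebra. Put $\kappa_k:=\cosh^2(2\sigma_k)$, so that (\ref{ab}) implies
\begin{equation}
\label{hyp}
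 1+2a_kb_k=\kappa_k,
 \qquad
 2a_k=b_k/\kappa_k=\tanh(2\sigma_k).
\end{equation}
The map $M\mapsto M^\diamond$ is linear and fixes the symmetric matrix $\Phi_NP\Phi_N^\rT$. Hence, the matrix in (\ref{det3}) is $F-\Phi_NP\Phi_N^\rT\Psi_N$, where $F$ is block diagonal with the blocks
\begin{align*}
 F_k&:=I_3-i(\phi\bJ\phi^\rT)^\diamond\diag(a_k,b_k,a_k)\\
 &=\begin{bmatrix}1&-ib_k&0\\-ia_k&1&ia_k\\0&ib_k&1\end{bmatrix}.
\end{align*}
By the first identity in (\ref{hyp}),
$$
 \det F_k=\kappa_k,
 \qquad
 F_k\begin{bmatrix}1&ib_k/\kappa_k\\0&1/\kappa_k\\1&-ib_k/\kappa_k\end{bmatrix}=\phi,
$$
and so
$$
 \phi^\rT\diag(a_k,b_k,a_k)F_k^{-1}\phi=\diag(2a_k,b_k/\kappa_k).
$$
Thus, $\det F=\det\cosh D$ and $\Phi_N^\rT\Psi_NF^{-1}\Phi_N=\tanh D$. The identity $\det(I-M_1M_2)=\det(I-M_2M_1)$ then yields
\begin{align*}
 \det(F-\Phi_NP\Phi_N^\rT\Psi_N)
 &=\det(I_{2N}-P\tanh D)\det F\\
 &=\det(\cosh D-P\sinh D),
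\end{align*}
which proves (\ref{det3}).

Finally, $P\Delta$ is similar to $\Delta^{1/2}P\Delta^{1/2}\succ0$, so (\ref{small}) means that $P\prec\Delta^{-1}$. Since $\kappa_k\geqslant1$, (\ref{hyp}) gives $\Delta^{-1}\preccurlyeq\coth D$. Therefore, (\ref{small}) implies (\ref{sharp}).
\end{proof}

The condition (\ref{small}) is strictly stronger than (\ref{sharp}). For example, let $N=1$, $H_1=\sigma I_2$ and $U_1=I_2$. Then (\ref{small}) requires $\sinh(4\sigma)<2$, whereas (\ref{sharp}) holds for every $\sigma>0$. The formula (\ref{det2}) gives $\Xi_1=\re^{2\sigma}$, in agreement with $Q_1\psi=2\sigma\psi$.

\section{CONCLUSION}
\label{sec:conc}

For a positive definite quadratic form in finitely many vacuum QKL coefficients, we have reduced the QEF to a classical Gaussian integral through the moment identity (\ref{mom}). This proves \cite[Theorem 4]{QKL} under its original hypotheses. Because every term of the series is nonnegative, the same reduction shows exactly when the functional is infinite. The passage to the limit $N\to+\infty$, discussed in \cite{QKL} outside that theorem, has been neither used nor studied here.

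\section*{APPENDIX: THE QKL EXPANSIONS}

For completeness, we verify Theorems 1--3 of \cite{QKL}. The first and third arguments condense those given there. The second replaces the transfer function calculations with one differentiation.

Let $\omega_k:=\frac\pi T(k+\frac12)$ for $k\geqslant0$. The functions
$$
 f_k(t):=\sqrt{\tfrac2T}\sin(\omega_kt),
 \qquad
 g_k(t):=\sqrt{\tfrac2T}\cos(\omega_kt)
$$
form two orthonormal bases of $L^2([0,T])$. Let $W$ be an $m$-channel quantum Wiener process with $[W(s),W(t)^\rT]=2i\min(s,t)J$, where $J:=\bJ\ox I_{m/2}$. Its vacuum state is specified by $\bE\re^{i\int_0^Tf^\rT\rd W}=\re^{-\|f\|^2/2}$ for $f\in L^2([0,T],\mR^m)$.

\emph{Coefficients of the Wiener process.} Since $g_k'=-\omega_kf_k$ and $g_k(T)=0$,
$$
 w_k:=\omega_k\int_0^Tf_k(t)(W(t)-W(0))\rd t=\int_0^Tg_k\rd W.
$$
Orthonormality of the $g_k$ gives $[w_j,w_k^\rT]=2i\delta_{jk}J$ and, in the vacuum state, $\bE\re^{i\sum_ku_k^\rT w_k}=\re^{-\frac12\sum_k|u_k|^2}$. The $w_k$ are therefore independent zero-mean Gaussian vectors with covariance matrix $I_m+iJ$, which is \cite[Theorem 1]{QKL}.

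\emph{Sinusoidal expansion.} Let $\rd X=AX\rd t+B\rd W$ with $A$ Hurwitz, and put
$$
 \mho_k:=(\omega_k^2I_n+A^2)^{-1},
 \qquad
 Y_k:=(\omega_kf_kI_n-g_kA)\mho_k.
$$
Differentiation gives $Y_k'=AY_k+g_kI_n$, whence
\begin{equation}
\label{conv}
 \int_0^t\re^{(t-s)A}g_k(s)\rd s=Y_k(t)+\sqrt{\tfrac2T}\,\re^{tA}A\mho_k.
\end{equation}
In the solution $X(t)=\re^{tA}X(0)+\int_0^t\re^{(t-s)A}B\rd W(s)$, extend the integrand by zero to $[0,T]$ and expand it over the $g_k$. By (\ref{conv}),
\begin{align}
\label{XY}
 X(t)&=\re^{tA}\chi+\sum_kY_k(t)Bw_k,\\
\nonumber
 \chi&:=X(0)+\sqrt{\tfrac2T}\sum_kA\mho_kBw_k.
\end{align}
The integrands of these series converge in $L^2$, which for vacuum fields is mean square convergence of the series. As $g_k(T-s)=(-1)^kf_k(s)$, the same identity (\ref{conv}), taken at $t=T$, evaluates
\begin{align*}
 A_k&:=\int_0^Tf_k(s)(\re^{sA}-I_n)\rd s\\
 &=\sqrt{\tfrac2T}\,A\mho_k\big((-1)^k\re^{TA}-\omega_k^{-1}A\big).
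\end{align*}
Since $A_k=O(k^{-2})$, the expansion $\re^{tA}=I_n+\sum_kf_k(t)A_k$ converges uniformly on $[0,T]$. Inserting it in (\ref{XY}) gives \cite[Theorem 2]{QKL}:
\begin{gather*}
 X(t)=\chi+\sum_k(f_k(t)\alpha_k+g_k(t)\beta_k),\\
 \alpha_k:=A_k\chi+\omega_k\mho_kBw_k,
 \qquad
 \beta_k:=-A\mho_kBw_k.
\end{gather*}

\emph{Expansion over the covariance eigenbasis.} Let $\mathcal K$ be the integral operator on $L^2([0,T],\mathbb C^n)$ whose kernel $K(s-t)$ is the invariant quantum covariance function of the OQHO. Denote its eigenvalues by $\mu_k\geqslant0$ and its orthonormal eigenfunctions by $h_k$. In (\ref{X}), take
$$
 R_k:=\sqrt{\mu_k}\begin{bmatrix}\mathrm{Re}\,h_k&-\mathrm{Im}\,h_k\end{bmatrix}.
$$
Then $R_k(s)\bJ R_k(t)^\rT=\mu_k\mathrm{Im}(h_k(s)h_k(t)^*)$, so Mercer's expansion of $K$ gives $[X(s),X(t)^\rT]=2i\,\mathrm{Im}K(s-t)$. For $f\in L^2([0,T],\mR^n)$, we have $\int_0^Tf^\rT X\rd t=\sum_ku_k^\rT\zeta_k$ with $|u_k|^2=\mu_k|\langle f,h_k\rangle|^2$. Hence, (\ref{QCF}), extended by continuity to square summable families, yields
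$$
 \bE\re^{i\int_0^Tf^\rT X\rd t}=\re^{-\frac12\langle f,\mathcal Kf\rangle}.
$$
The series (\ref{X}) thus reproduces the invariant multipoint Gaussian state, which is \cite[Theorem 3]{QKL}.

\begin{thebibliography}{99}

\bibitem{AK}
E.~Arthurs and J.~L.~Kelly, On the simultaneous measurement of a pair of conjugate observables, \emph{Bell Syst. Tech. J.}, vol.~44, 1965, pp.~725--729.

\bibitem{AKG}
A.~Avagyan, E.~Knill and S.~Glancy, Multi-mode Gaussian state analysis with total photon counting, arXiv:2209.14453, 2022.

\bibitem{CG}
K.~E.~Cahill and R.~J.~Glauber, Ordered expansions in boson amplitude operators, \emph{Phys. Rev.}, vol.~177, 1969, pp.~1857--1881.

\bibitem{CQ}
Y.~Cardin and N.~Quesada, Photon-number moments and cumulants of Gaussian states, arXiv:2212.06067, 2022.

\bibitem{F}
G.~B.~Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.

\bibitem{J04}
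M.~R.~James, Risk-sensitive optimal control of quantum systems, \emph{Phys. Rev. A}, vol.~69, 2004, 032108.

\bibitem{PS}
K.~R.~Parthasarathy and R.~Sengupta, From particle counting to Gaussian tomography, arXiv:1504.07054, 2015.

\bibitem{SN}
F.~Seitz and J.~N\"otzel, Achieving the thermal-loss capacity of jammed bosonic channels with logarithmic shared randomness, arXiv:2612.39397, 2026.

\bibitem{SBN}
F.~Sh\"ahandeh, M.~R.~Bazrafkan and E.~Nahvifard, Deriving some quantum optical identities using the general ordering theorem, arXiv:1204.3657, 2012.

\bibitem{Rand}
I.~G.~Vladimirov, I.~R.~Petersen and M.~R.~James, Parametric randomization, complex symplectic factorizations, and quadratic-exponential functionals for Gaussian quantum states, arXiv:1809.06842, 2018.

\bibitem{QKL}
I.~G.~Vladimirov, I.~R.~Petersen and M.~R.~James, A quantum Karhunen-Loeve expansion and quadratic-exponential functionals for linear quantum stochastic systems, arXiv preprint, April 2019.

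\bibitem{Gir}
I.~G.~Vladimirov, I.~R.~Petersen and M.~R.~James, A Girsanov type representation of quadratic-exponential cost functionals for linear quantum stochastic systems, arXiv:1911.01539, 2019.

\bibitem{Proc}
I.~G.~Vladimirov, I.~R.~Petersen and M.~R.~James, Quadratic-exponential functionals of Gaussian quantum processes, arXiv:2103.09279, 2021.

\bibitem{W}
J.~Williamson, On the algebraic problem concerning the normal forms of linear dynamical systems, \emph{Amer. J. Math.}, vol.~58, 1936, pp.~141--163.

\bibitem{YS}
H.~P.~Yuen and J.~H.~Shapiro, Optical communication with two-photon coherent states, Part III: Quantum measurements realizable with photoemissive detectors, \emph{IEEE Trans. Inform. Theory}, vol.~26, 1980, pp.~78--92.

\end{thebibliography}
\end{document}
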